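# SLOW CHECKS CAN BE REUSED BUT NOT SKIPPED

Claude

*Autonomous unpublished manuscript*

## Near-Minimax Verification Work for Finding a Stationary Policy

## ABSTRACT

Randomized timeouts give unbiased policy gradients, and their existing analysis reaches gradient norm $\delta$ with $O(\delta^{-4})$ verification work. We determine how far any learner can lower this cost. The policy is known and has score norm at most $G$, only verifier calls are charged, and a known function $S(t)$ bounds the probability that a check lasts until time $t$. The learner must return a $\delta$-stationary policy whose value is essentially no worse than the initial one. For initial gap $\Delta\ge\delta/G$, one algorithm runs an expected $\widetilde O(\Delta G^3\delta^{-3}S(t)^2)$ checks to time $t$, simultaneously for all $t$. This bound involves neither the dimension nor a smoothness constant. Every learner making polynomially many calls needs as many in the worst case, up to logarithms, whenever $S(t)$ and $\Delta$ exceed $\delta/G$ by a squared logarithmic factor. For runtime tails $t^{-\nu}$ and a large reference limit, the minimax work is $\widetilde\Theta(\delta^{-\max\{3,1+1/\nu\}})$. With a single fixed timeout it is $\widetilde\Theta(\delta^{-\max\{3,2+1/\nu\}})$.

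## 1 INTRODUCTION

A learner that interrupts a slow verification saves work and loses a label. Anonymous (2027) shows that randomized cutoffs with inverse weights preserve the reference objective, and that the cutoffs can be tuned from censored records. For bounded scores and a smooth objective, Theorems 7 and 16 of that paper give a mean squared gradient of order $Q^{-1/2}$ after charged work $Q$. Its lower bounds concern unbiased estimation. They leave open how much verification training needs, and how many checks must run for a long time.

Two features of that setting suggest an improvement. A program's verification law does not depend on the policy that produced it, so labels remain valid after an update. A bounded score also keeps likelihood ratios bounded between nearby policies. The obstacle is overfitting, because later policies are chosen using the stored labels. Variance-reduced methods control reuse through smoothness of the score. Smoothness of the objective does not supply that property.

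We show that no smoothness is needed. Put $\alpha=\delta/G$. A collection of $\widetilde O(\alpha^{-2})$ censored records suffices either to find a stationary policy or to improve the objective by order $\alpha$. We divide the records into logarithmically many levels. Each level corrects the overfitting and the timeout bias of the preceding one.

A matching lower bound shows that new slow labels are needed after each improvement of roughly this size. It holds even when the learner knows the policy exactly and chooses which programs to verify. With the other parameters fixed, the squared-gradient rate therefore improves from $Q^{-1/2}$ to $Q^{-2/3}$ and no further, up to logarithms. These statements count verifier calls and their running time, and they require the learner not to give up its initial value.

## 2 VERIFIER CALLS AND RUNTIME ENVELOPES

Write $z=(x,a)$ for a prompt and a program, both from countable sets, and let $\mu_\theta(z)=\mathcal D(x)\pi_\theta(a\mid x)$. A verification trace has terminal time $T\in[0,\infty]$ and pass indicator $Y$. With reference limit $B_\star$, set

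$$R=Y\mathbf 1\{T\le B_\star\},\qquad \tau=\min\{T,B_\star\},\qquad r(z)=\mathbb E[R\mid z],\qquad J(\theta)=\mathbb E_{\mu_\theta}r.$$

The learner knows $\mathcal D$, the policy map, and an initial parameter $\theta_1$. A *call* names any $z$ and a cutoff $b\in[0,B_\star]$. It draws a fresh trace, costs $c_0+\min\{\tau,b\}$ with $c_0>0$, and reveals $(\tau,R)$ exactly when $\tau\le b$. Other computation is free.

A call *reaches* $t$ if $\min\{\tau,b\}\ge t$. If $N(t)$ counts these calls, the total work is

$$c_0N(0)+\int_0^{B_\star}N(t)\,dt. \tag{1}$$

**Assumption 1 (Bounded score).** Each $\pi_\theta(a\mid x)$ is positive and differentiable on $\mathbb R^d$, with $\|\nabla\log\pi_\theta(a\mid x)\|\le G$ everywhere. The trace law given $z$ does not depend on $\theta$. Also $\sup J-J(\theta_1)\le\Delta\le1$.

**Assumption 2 (Runtime envelope).** For a random variable $\bar\tau\in[0,B_\star]$ with tail $S(t)=\Pr(\bar\tau\ge t)$, we have $\Pr_\theta(\tau\ge t)\le S(t)$ for all $\theta$ and $t$.

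The learner is given $G$, $\Delta$, and $S$. Choosing $\bar\tau=B_\star$ makes Assumption 2 vacuous. A trace law is *admissible* if both assumptions hold. An output $\widehat\theta$ *succeeds* if

$$\|\nabla J(\widehat\theta)\|\le\delta,\qquad J(\widehat\theta)\ge J(\theta_1)-\alpha,\qquad\text{where }\alpha=\delta/G. \tag{2}$$

The second condition excludes flat regions of low reward. Without it, a softmax policy could be made stationary by saturating arbitrary logits.

Throughout, $\alpha\le\min\{\Delta,1/4\}$ and $\lambda=\log(1/\alpha)$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

## 3 HOW MANY CHECKS MUST RUN LONG?

**Theorem 1 (Sufficient checks at every duration).** *Under Assumptions 1 and 2, one learner succeeds with probability at least $0.9$ and satisfies, for every $t$,*

$$\mathbb EN(t)\le \frac{C\lambda^7\Delta}{\alpha^3}\,S(t)^2\,\mathbf 1\Big\{S(t)\ge\frac{\alpha}{C\lambda^{3/2}}\Big\}.$$

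Section 4 describes the learner, and Appendices A and B prove the bound.

**Theorem 2 (Necessary checks at every duration).** *Let $\bar N\ge1/\alpha$ be an integer with $\Delta\ge C\alpha\log^2\bar N$. There is a policy with one prompt, finitely many programs, dimension $O(\log\bar N)$, and a $G^2$-Lipschitz score that has the following property.*

*For each $t$ with $S(t)\ge C\alpha\log^2\bar N$, there is a finite family of admissible trace laws with $G^2$-smooth objectives. If a learner makes at most $\bar N$ calls and succeeds with probability at least $2/3$ under each law, then under one of them*

$$\mathbb EN(t)\ge\frac{\Delta\,S(t)^2}{C\alpha^3\log^5\bar N}.$$

*This remains true if the permitted loss of value in (2) is raised to $1/400$.*

The construction places a sequence of hidden keys along the path of improvement. Short checks can confirm a key, but there are too many candidates to try. Only checks reaching $t$ give hints about the next key, and those hints require the current key. Appendix C gives the proof.

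To integrate these bounds, define

$$\Gamma(u)=c_0+\int_0^{B_\star}S(t)^2\mathbf 1\{S(t)\ge u\}\,dt,\qquad \Lambda=\log\frac{\Gamma(\alpha)}{c_0\alpha}.$$

Let $Q^\star$ be the infimum of the hard work caps under which, for every $(\mathcal D,\pi,\theta_1)$, some learner succeeds with probability at least $2/3$ for all admissible trace laws.

**Theorem 3 (Minimax verification work).** *If $\Delta\ge C\Lambda^2\alpha$, then*

$$\frac{\Delta}{C\Lambda^6\alpha^3}\,\Gamma(C\Lambda^2\alpha)\ \le\ Q^\star\ \le\ \frac{C\Lambda^7\Delta}{\alpha^3}\,\Gamma\Big(\frac{\alpha}{C\Lambda^2}\Big).$$

*The same bounds hold when the class is restricted to $\mathcal L$-smooth objectives, for any $\mathcal L\ge G^2$.*

Full verification can cost $c_0+\int S$ per call. Theorem 3 replaces $S$ by $S^2$ and discards the tail of probability below about $\alpha$. It also shows that no smoothness constant above $G^2$ changes the work by more than the logarithmic gaps displayed. Appendix D gives the proof.

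## 4 REUSING CENSORED RECORDS

Fix a law $\mu=\mu_{\theta_0}$ and write $\langle f,\phi\rangle=\mathbb E_\mu[f\phi]$. For an integer $L\ge1$, put

$$D_\ell=2^{-\ell},\qquad \eta=2^{-L},\qquad H=2L+2,\qquad t_\ell=\max\{t\le B_\star:S(t)\ge D_\ell\}.$$

A *level-$\ell$ record* draws $z\sim\mu$ and an independent copy of $\bar\tau$. It verifies $z$ with cutoff $\min\{\bar\tau,t_\ell\}$. Its label is $W=R/S(\tau)$ if the endpoint is observed, and $W=0$ otherwise. Appendix A.1 shows that

$$0\le W\le D_\ell^{-1},\qquad \mathbb EW^2\le H,\qquad \mathbb E_\mu\big|\mathbb E[W\mid z]-r(z)\big|\le2D_\ell. \tag{3}$$

Draw $n$ independent records at each level $\ell=1,\dots,L$. Let $P_\ell\phi=n^{-1}\sum_iW_i\phi(z_i)$ be the average over level $\ell$. The following procedure maintains a reward model $f$ and audits it on tests $\phi$ with values in $[-1,1]$.

**Algorithm 1** Auditing a reward model

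1. Initialize $F_1=\dots=F_L=0$. At all times define
$$f_\ell=12D_\ell\,\frac{\sinh F_\ell}{\mathbb E_\mu\cosh F_\ell},\qquad f=f_1+\dots+f_L.$$
2. Given a test $\phi$, compute $e_\ell=P_\ell\phi-\langle f_1+\dots+f_\ell,\phi\rangle$ in order of $\ell$.
3. The first level with $|e_\ell|>\ell\eta$ *objects*. It announces $\ell$ and $\operatorname{sgn}e_\ell$, and adds $\operatorname{sgn}(e_\ell)\,\eta\phi/(12D_\ell)$ to $F_\ell$.
4. If no level objects, announce that the test *passes*.
5. Abort if any level $\ell$ has objected more than $u_\ell=288HD_\ell^2/\eta^2$ times.

**Theorem 4 (Reusable records).** *Let $\mu$ be any law with records satisfying (3), and let $0<\beta<1/2$. Suppose at most $k$ tests are chosen adaptively, using only the announcements and independent randomness. If $n\ge CH^2\eta^{-2}\log(2k/\beta)$, then the following hold together with probability at least $1-\beta$:*

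- *The procedure does not abort, and it makes at most $96H/\eta^2$ objections.*
- *Every passed test satisfies $|\langle f-r,\phi\rangle|\le6H\eta$ for the model then in force.*

The proof balances information against error. Level $\ell$ announces about $D_\ell^2/\eta^2$ signs, which overfits its records by about $D_\ell$. Its timeout bias has the same order. It must learn only the difference from level $\ell-1$, and a difference of that size needs about $D_\ell^2/\eta^2$ updates.

The learner of Theorem 1 maximizes the model's predicted reward, with a distance penalty, in a ball around $\theta_0$. It audits the predicted gain and gradient at the maximizer. An objection changes the model, and the maximization is repeated. An accepted interior point is returned. An accepted boundary point becomes the next center, and only then are new programs verified.

## 5 CONSEQUENCES AND LIMITS

**Varying the timeout can save a polynomial factor.** Call a learner *single-timeout* if it uses one deterministic cutoff for all calls. It may treat interrupted checks in any way.

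**Corollary 5 (Power-law runtimes).** *Fix $\nu>0$. Let $G=\Delta=c_0=1$, $B_\star\ge\delta^{-1/\nu}$, and $S(t)=\min\{1,t^{-\nu}\}$ on $[0,B_\star]$. As $\delta\to0$,*

$$Q^\star=\widetilde\Theta\big(\delta^{-\max\{3,\,1+1/\nu\}}\big),\qquad Q^\star_{\rm single}=\widetilde\Theta\big(\delta^{-\max\{3,\,2+1/\nu\}}\big),$$

*where the second quantity restricts the learner to a single timeout.*

The separation is polynomial for every $\nu<1$ and reaches $\delta^{-1}$ for $\nu\le1/2$. It concerns the whole training run.

**Smoothness permits an efficient implementation.** Theorem 1 uses exact expectations and nonconvex maximization. A smooth objective removes both requirements.

**Proposition 6 (Sampling access).** *Suppose also that $J$ is $\mathcal L$-smooth for a known $\mathcal L\ge G^2$. Theorem 1 then holds, with an extra factor $\log(2\mathcal L/G^2)$, for a learner that only samples from $\mu_\theta$ and evaluates $\pi_\theta$ and its score. Its numbers of unverified draws and operations are polynomial in $d$, $\mathcal L/G^2$, and $1/\alpha$.*

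Operations here include real arithmetic, elementary functions, random draws, and access to the law of $\bar\tau$. The unverified draws are not charged. Anonymous (2027) charges $c_0$ for every generated program, so our dimension-free bound concerns the verification part of that cost.

**The lower bound covers randomized-cutoff gradient ascent.** Algorithm 1 of Anonymous (2027) is a learner in our model, with no larger charge. With step $h=h_0Q^{-1/2}$, its increments satisfy

$$J(\theta_{i+1})-J(\theta_i)\ge h\langle\nabla J(\theta_i),\bar g_i-\nabla J(\theta_i)\rangle-\tfrac12\mathcal Lh^2\|\bar g_i\|^2,$$

where $\bar g_i$ is its minibatch gradient. Over at most $Q/c_0$ updates, the martingale part has variance $O(h_0^2)$ and the remainder has mean $O(h_0^2)$. For small fixed $h_0$, Doob's and Markov's inequalities show that all its iterates meet the relaxed value condition of Theorem 2 with probability close to one.

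## 6 RELATION TO PRIOR WORK

The reference objective, the charge, and the endpoint correction come from Anonymous (2027). That correction builds on inverse weighting (Horvitz & Thompson, 1952) and randomized truncation (Rhee & Glynn, 2015; Beatson & Adams, 2019). For a single mean, a tail threshold such as $\nu=1/2$ reflects the usual multilevel balance of cost and variance (Giles, 2008). Mohri et al. (2026) prove cost-sensitive upper and lower bounds for convex finite sums whose evaluation costs are known beforehand.

Variance-reduced policy gradients attain $O(\delta^{-3})$ samples under smoothness conditions on the policy (Shen et al., 2019; Xu et al., 2020). The closest lower bounds are those of Paczolay et al. (2026), which build on Arjevani et al. (2023). They are $\Omega(\delta^{-4})$ for bounded-variance feedback from one policy and $\Omega(\delta^{-3})$ for mean-square-smooth feedback coupled across two policies. Their learner receives only rewards and scores, and they note that the bounds do not by themselves cover observed trajectories. In our one-step setting, Theorem 2 allows full knowledge of the policy, and Theorem 1 drops smoothness. Both also determine the dependence on runtime.

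Algorithm 1 uses the update-on-disagreement design of Hardt & Rothblum (2010), the two-sided exponentiated update of Kivinen & Warmuth (1997), and the transcript counting of Dwork et al. (2015). The standard multiplicative-weights guarantee for adaptive queries scales as $\alpha^{-3}$ (Bassily et al., 2016). Using it in each of our $\Delta/\alpha$ regions would restore the exponent four. Lyu & Talwar (2024) show that this scaling is necessary for answers that also match the whole sample. Our answers need not match the pooled sample. Reducing vector means to scalar queries appears in Feldman et al. (2017), and likelihood-ratio trust regions appear in Schulman et al. (2015).

Our lower bound borrows sequential activation from Carmon et al. (2020). It borrows a hidden path with a clock coordinate from the local-search literature (see Bubeck & Mikulincer, 2020). The added ingredient is to place the accumulated reward in short checks and the information needed to continue in long ones.

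## 7 DISCUSSION

Under a runtime envelope, the worst-case number of checks that must reach time $t$ scales with $S(t)^2$. Reuse saves a factor $1/\delta$ over the guarantee for fresh-record gradient ascent, and Theorem 2 excludes any further polynomial saving.

We have not optimized the logarithms, including those in the tail thresholds. Adapting to an unknown envelope and finding the best tradeoff between generation and verification remain open. The results concern stationarity and do not rank final task accuracies.

## A REUSABLE RECORDS

### A.1 Moments of the censored labels

The function $S$ is nonincreasing and left-continuous, with $S(0)=1$. Hence $t_\ell$ exists, and the level-$\ell$ cutoff is at least $t$ with probability $S(t)\mathbf 1\{S(t)\ge D_\ell\}$. The cutoff is independent of the trace, so

$$\Pr(\text{the call reaches }t)\le S(t)^2\mathbf 1\{S(t)\ge D_\ell\}. \tag{4}$$

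For $0<u\le1$, the set $\{t:S(t)<u\}$ is an upper interval. Letting $t$ decrease to its left endpoint in Assumption 2 gives $\Pr(S(\tau)<u)\le u$.

An observed endpoint has $S(\tau)\ge D_\ell$, so $W\le1/D_\ell$. Conditioning on $z$ and the trace gives mean $R\,\mathbf 1\{S(\tau)\ge D_\ell\}$. Thus the mean absolute bias is at most $D_\ell$. Finally,

$$\mathbb EW^2\le\mathbb E\min\Big\{\frac1{S(\tau)},\frac1{D_\ell}\Big\}\le1+\int_1^{1/D_\ell}\frac{dv}v\le\frac H2.$$

This proves (3), with a spare factor of two in its last two bounds.

### A.2 Concentration for a fixed function

Put $\Psi(F)=\log\mathbb E_\mu\cosh F\ge0$, $P_0=0$, and $D_0=1$.

**Lemma 7.** *Assume (3). For fixed bounded $F$ and $\ell\ge1$,*

$$|P_\ell F-\langle r,F\rangle|\le4D_\ell\{\Psi(F)+H\} \tag{5}$$

*fails with probability at most $3\exp(-nD_\ell^2/(3H))$. For $\ell=0$ it always holds.*

*Proof.* For $\ell=0$, Jensen's inequality gives $|\langle r,F\rangle|\le\log\mathbb E_\mu e^{|F|}\le\Psi(F)+\log2$.

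For $\ell\ge1$, write $D=D_\ell$ and $A=\Psi(F)+H\ge4$. Let $F^c$ be $F$ clipped to $[-A,A]$, and let $E=|F-F^c|$. Then

$$\mathbb E_\mu e^{E}\le1+\mathbb E_\mu e^{|F|-A}\le1+2e^{-H}\le1+D^2.$$

Consequently $\mathbb E_\mu E\le D^2$. By the exponential Markov inequality, $\sum_iE(z_i)\le2nD^2$ except with probability $e^{-nD^2}$. On that event, $W\le1/D$ gives $P_\ell E\le2D$.

The variable $WF^c(z)$ has absolute value at most $A/D$ and variance at most $A^2H$. By Bernstein's inequality, its sample average is within $AD$ of its mean except with probability $2\exp(-nD^2/(2H+4/3))$. By (3), that mean is within $2AD$ of $\langle r,F^c\rangle$.

The total error is at most $3AD+2D+D^2\le4AD$. ∎

### A.3 Proof of Theorem 4

**Counting transcripts.** Fix a level $\ell$. Condition on the records of all other levels and on the randomness used to choose tests. A *script* is a vector in $\{-1,0,1\}^k$ with at most $u_\ell+1$ nonzero entries. There are at most $(2k+1)^{u_\ell+1}$ scripts.

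For each script, simulate the procedure with level $\ell$ reading its objections and signs from the script. The simulation never uses the level-$\ell$ records. Its tests, its final $F_\ell$, and its final $F_{\ell+1}$ when $\ell<L$ are therefore at most $k+2$ fixed functions. Because of the abort rule, the actual run coincides with one of these simulations.

Apply Lemma 7 to all these functions, scripts, and levels. The total failure probability is at most

$$\sum_{\ell=1}^L3(k+2)(2k+1)^{u_\ell+1}\exp\Big(-\frac{nD_\ell^2}{3H}\Big)\le\beta.$$

The inequality holds for large $C$, since $nD_\ell^2/(3H)\ge(C/864)\,u_\ell\log(2k/\beta)$ and $u_\ell\ge L$. From now on, assume that none of these failures occurs.

**Bounding objections.** Write $a=12D_\ell$ and

$$\Xi(F)=\frac{(P_\ell-P_{\ell-1})F}{a}-\Psi(F),$$

so that $\Xi(0)=0$. Suppose level $\ell$ objects to $\phi$ with sign $s$. Then $se_\ell>\ell\eta$ and $|e_{\ell-1}|\le(\ell-1)\eta$, where $e_0=0$. Subtraction gives

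$$s\{(P_\ell-P_{\ell-1})\phi-\langle f_\ell,\phi\rangle\}>\eta.$$

The map $v\mapsto\Psi(F_\ell+v\phi)$ has derivative $\langle f_\ell,\phi\rangle/a$ at zero and second derivative at most one. The update with $v=s\eta/a$ therefore increases $\Xi(F_\ell)$ by at least $\eta^2/(2a^2)$.

Inequality (5) holds for the final $F_\ell$ at both levels $\ell$ and $\ell-1$. Since $4D_\ell+4D_{\ell-1}=a$, it yields $\Xi(F_\ell)\le H$. Level $\ell$ thus objects at most $2Ha^2/\eta^2=u_\ell$ times. There is no abort, and $\sum_\ell u_\ell\le96H/\eta^2$.

**Passed tests.** A passed test has $|P_L\phi-\langle f,\phi\rangle|\le L\eta$. Since $\Psi(\phi)\le1$, inequality (5) at level $L$ gives

$$|\langle f-r,\phi\rangle|\le L\eta+4\eta(1+H)\le6H\eta.\qquad∎$$

## B POLICY LEARNING FROM REUSED RECORDS

### B.1 Vector tests

Let $\varphi$ be vector-valued with $\|\varphi(z)\|\le1$. An *attempt* draws $\kappa$ independent standard Gaussian vectors $g$. For each, it submits the test $\phi_g$ obtained by clipping $g^\top\varphi/\sqrt H$ to $[-1,1]$. It stops at the first objection and is *accepted* if all $\kappa$ tests pass.

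**Lemma 8.** *Consider at most $k_0$ attempts, chosen adaptively from the announcements. Take $\kappa=\lceil\log_2(k_0/\beta)\rceil$ and $k=\kappa k_0$. With probability at least $1-2\beta$, the conclusions of Theorem 4 hold and every accepted attempt satisfies*

$$\|\langle f-r,\varphi\rangle\|\le50H^{3/2}\eta.$$

*Proof.* Condition on the records and on the past at the start of an attempt. Put $v=\langle f-r,\varphi\rangle$, and suppose $\|v\|>50H^{3/2}\eta$.

We have $\mathbb E_\mu|f-r|\le1+\sum_\ell12D_\ell\le13$. A centered Gaussian $X$ with variance at most one satisfies $\mathbb E(|X|-\sqrt H)_+\le e^{-H/2}\le\eta$. Hence

$$\mathbb E_g\big|g^\top v-\sqrt H\langle f-r,\phi_g\rangle\big|\le13\eta.$$

This difference is at most $130\eta$ with probability at least $0.9$. Also $|g^\top v|\ge\|v\|/2$ with probability at least $0.6$. When both events occur, $H\ge4$ gives

$$\sqrt H\,|\langle f-r,\phi_g\rangle|>25H^{3/2}\eta-130\eta\ge6H^{3/2}\eta.$$

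Such a test cannot pass on the event of Theorem 4. The probability that none of the $\kappa$ draws gives such a test is at most $2^{-\kappa}\le\beta/k_0$. Sum over attempts. ∎

### B.2 Proof of Theorem 1

Choose the least $L$ with $50H^{3/2}\eta\le\alpha/16$. Then $L=O(\lambda)$ and $\eta\ge\alpha/(C\lambda^{3/2})$. Set $\beta=\alpha/200$ and $k_0=96H/\eta^2+1$.

An *epoch* with center $\theta_0$ starts Algorithm 1 on fresh records from $\mu=\mu_{\theta_0}$. It uses $Ln\le C\lambda^7/\alpha^2$ calls. The first center is $\theta_1$.

Let $w_\theta(z)=\pi_\theta(a\mid x)/\pi_{\theta_0}(a\mid x)$. Assumption 1 gives $|\log w_\theta|\le G\|\theta-\theta_0\|$ and $\|\nabla w_\theta\|\le Gw_\theta$. Thus

$$J(\theta)=\langle r,w_\theta\rangle,\qquad \widehat J(\theta):=\langle f,w_\theta\rangle$$

can both be differentiated under the expectation. On the closed ball of radius $1/(2G)$ around $\theta_0$, define

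$$\varphi_\theta=\tfrac12\big(w_\theta-1,\ \nabla w_\theta/G\big).$$

Its squared norm is at most $\{(\sqrt e-1)^2+e\}/4<1$.

Choose a maximizer $\theta$ of $\widehat J(\theta)-\frac\delta2\|\theta-\theta_0\|$ on this ball, breaking ties lexicographically. Make an attempt with $\varphi_\theta$. Repeat with the updated model until an attempt is accepted. On the event of Lemma 8 this takes at most $k_0$ attempts, and at acceptance

$$\big|\{\widehat J(\theta)-\widehat J(\theta_0)\}-\{J(\theta)-J(\theta_0)\}\big|\le\frac\alpha8,\qquad \|\nabla\widehat J(\theta)-\nabla J(\theta)\|\le\frac\delta8.$$

There are two cases.

- If $\theta$ is on the boundary, its predicted gain is at least $\alpha/4$. Its true gain is at least $\alpha/8$, and it becomes the next center.
- If $\theta$ is interior, then $\|\nabla\widehat J(\theta)\|\le\delta/2$, because the penalty is $\delta/2$-Lipschitz. Its predicted gain is nonnegative. Hence $\theta$ satisfies (2), and the learner returns it.

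At most $1+8\Delta/\alpha\le9\Delta/\alpha$ epochs are needed. The learner stops after that many in any case, and it also stops if an epoch fails to accept. The failure probability is at most $18\beta/\alpha<0.1$. Multiplying (4) by the maximum number of calls proves the bound. ∎

### B.3 Proof of Proposition 6

Put $h=\delta/(4\mathcal L)\le1/(16G)$ and $\beta=\alpha/600$. In each epoch, intersect the ball with the cubic grid through $\theta_0$ of mesh $h\alpha/(8\sqrt d)$. The logarithm of the number of grid points is $O(d\log(d\mathcal L/(G^2\alpha)))$.

Draw an unverified pool from $\mu_{\theta_0}$, and let $\mu$ be its empirical law. By Hoeffding's inequality, a pool of polynomial size has both of the following properties with probability at least $1-\beta$:

- Condition (3) holds for $\mu$ at every level. This uses the spare factors in Appendix A.1.
- At every grid point, $\|\langle r,\nabla w_\theta\rangle-\nabla J(\theta)\|\le\delta/8$.

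Run Algorithm 1 with this $\mu$. All its expectations are now finite sums.

Starting from $\theta_0$, repeat attempts with $\varphi_\theta$ at the current grid point until one is accepted. Then $v=\nabla\widehat J(\theta)$ is within $\delta/4$ of $\nabla J(\theta)$. If $\|v\|\le3\delta/4$, return $\theta$. Otherwise move by $hv/\|v\|$ and round to the grid. Rounding moves the point by at most $h\alpha/16$, and $J$ is $G$-Lipschitz. The gain is therefore at least

$$h\delta/2-\mathcal Lh^2/2-h\delta/16\ge h\delta/4.$$

End the epoch after $\lceil1/(4Gh)\rceil$ moves. These stay inside the ball and gain at least $\alpha/16$. At most $17\Delta/\alpha$ epochs are needed, each failing with probability at most $3\beta$.

The number of attempts per epoch grows by at most $\lceil\mathcal L/(G^2\alpha)\rceil$, and it enters $n$ only logarithmically. Equation (4) applies to each call after averaging over its pool. ∎

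## C PROOF OF THE LOWER BOUND

Let $C_1\ge1$ be the absolute constant fixed in Appendix C.2. Set

$$m=\lceil8\log_2(\bar N+2)\rceil,\qquad \epsilon=5000\,C_1m^2\alpha,\qquad K=\lfloor\Delta/(4\epsilon)\rfloor.$$

For large $C$, the hypotheses of Theorem 2 give $\epsilon\le\min\{\Delta/4,S(t)\}$. In particular, $1\le K\le\bar N$, $K\ge\Delta/(8\epsilon)$, and $\alpha<1/400$.

### C.1 An objective with hidden keys

The unknown keys are $\sigma_1,\dots,\sigma_K\in\{\pm1\}^m$. Put $\sigma_0=\mathbf 1$ and $\sigma_{K+1}=0$. The parameter consists of a clock $s\in\mathbb R$ and three registers $y^0,y^1,y^2\in\mathbb R^m$. Register indices are read modulo three.

Fix a smooth nondecreasing function $\zeta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $v\in\{\pm1\}^m$, define

$$\chi_i(s)=\zeta(s-i+1)-\zeta(s-i),\qquad b_v(y)=\prod_{j=1}^m\zeta(v_jy_j-1),\qquad \Omega=\prod_{i=0}^2\prod_{j=1}^m\zeta(3-|y^i_j|).$$

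With $h_i=\sigma_i^\top y^i/(6m)$, put

$$A_i=1+\epsilon(s+i+h_i+h_{i+1}),\qquad U=\Omega\sum_{i=0}^K\chi_i(s)\,b_{\sigma_i}(y^i)\,A_i.$$

On the support of $\Omega$ we have $|h_i|\le1/2$. There, for $-1\le s\le K+1$,

$$\tfrac12\le A_i\le1+\epsilon(2K+2)\le1+\Delta\le2.$$

Thus $\sup U\le1+\Delta$. The initial point has $s=0$, $y^0=2\cdot\mathbf 1$, and $y^1=y^2=0$. At this point $U\ge1$.

**Lemma 9.** *If $U\ge1/2$ and $\|\nabla U\|<\epsilon/(24m)$, then $\operatorname{sgn}y^K=\sigma_K$.*

*Proof.* Positivity of $U$ implies $-1<s<K+1$. If $s\ge K$, only the last summand is present. Then $b_{\sigma_K}(y^K)>0$, which gives the claim.

Otherwise $s\in[i,i+1)$ with $-1\le i\le K-1$. Write $\chi=\zeta(s-i)$ and $b_i=b_{\sigma_i}(y^i)$, and omit terms with index $-1$. Then

$$U=\Omega\{(1-\chi)b_iA_i+\chi b_{i+1}A_{i+1}\},\qquad V:=\Omega\{(1-\chi)b_i+\chi b_{i+1}\}\ge\frac U2\ge\frac14.$$

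Suppose $b_{i+1}=1$. For $i\ge0$ we have $A_{i+1}-A_i=\epsilon(1+h_{i+2}-h_i)\ge0$. Therefore

$$\partial_sU=\Omega\chi'\,(A_{i+1}-b_iA_i)+\epsilon V\ge\epsilon/4.$$

Suppose instead that $b_{i+1}<1$. Then some signed coordinate $u=\sigma_{i+1,j}\,y^{i+1}_j$ is below two. Both $\Omega$ and $b_{i+1}$ have nonnegative derivative in $u$, and $b_i$ does not depend on $u$. Both $A_i$ and $A_{i+1}$ have derivative $\epsilon/(6m)$. Hence

$$\partial_uU\ge\epsilon V/(6m)\ge\epsilon/(24m).$$

Each case contradicts the gradient bound. ∎

### C.2 A public policy realizing the objective

A program is a tuple $(i,v,j,\xi)$ with stage $0\le i\le K$, guess $v\in\{\pm1\}^m$, index $0\le j\le m$, and sign $\xi=\pm1$. Let $p_0=1/2$, and let $p_j=1/(2m)$ for $j\ge1$. Define

$$\rho_{iv}=\frac{\operatorname{sech}(s-i)}{\sum_{i'=0}^K\operatorname{sech}(s-i')}\ \prod_{j=1}^m\frac1{1+(2m)^{-v_jy^i_j}},$$

$$q_{ivj}=\Omega\,\chi_i(s)\,b_v(y^i)\times\begin{cases}1+\epsilon\{s+i+v^\top y^i/(6m)\},&j=0,\\ y^{i+1}_j/6,&j\ge1,\end{cases}$$

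$$\pi(i,v,j,\xi)=\frac{p_j}2\Big(\rho_{iv}+\frac{\xi\,q_{ivj}}{48}\Big).$$

None of these functions involves the keys. The $\rho_{iv}$ sum to one, and $|q_{ivj}|\le2$. On the support of $q_{ivj}$, we have $|s-i|\le1$, and every coordinate of $y^i$ agrees in sign with $v$ and has magnitude at least one. Since $\sum_{i'\in\mathbb Z}\operatorname{sech}(s-i')\le1+\int\operatorname{sech}<4.2$, it follows that

$$\rho_{iv}\ge\frac{\operatorname{sech}1}{4.2}\,e^{-1/2}>\frac1{12}$$

on that support. Hence $\pi\ge p_j\rho_{iv}/4>0$ everywhere, and $\pi$ is a probability distribution.

**Trace laws.** Each choice of keys defines one law.

- A program with $j=0$ has $T=0$. It passes with probability $(1+\xi\mathbf 1\{v=\sigma_i\})/2$.
- A program with $j\ge1$ is *late* with probability $S(t)$. It then has $T=t$ and passes with probability
$$\frac12\Big(1+\xi\,\mathbf 1\{v=\sigma_i\}\,\frac{\epsilon\,\sigma_{i+1,j}}{S(t)}\Big).$$
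Otherwise it has $T=0$ and passes with probability $1/2$.

Assumption 2 holds, since $\Pr_\theta(\tau\ge t')\le S(t)\le S(t')$ for $0<t'\le t$ and no trace lasts beyond $t$. Summing over $\xi$ gives

$$J=\frac12+\frac1{96}\sum_{i=0}^K\Big(\frac12q_{i\sigma_i0}+\frac{\epsilon}{2m}\sum_{j=1}^m\sigma_{i+1,j}\,q_{i\sigma_ij}\Big)=\frac12+\frac U{192}.$$

In particular, the initial gap is at most $\Delta$.

**Derivative bounds.** Every first and second partial derivative of $q_{ivj}$ and of $U$ is $O(1)$. Their gradients therefore have norm $O(\sqrt m)$, and their Hessians have norm $O(m)$. The function $\log\rho_{iv}$ is a sum of functions of single coordinates, with first derivatives $O(\log2m)$ and second derivatives $O(\log^22m)$. Together with the lower bounds on $\pi$ and $\rho_{iv}$, this gives $\|\nabla\pi\|/\pi=O(m)$ and $\|\nabla^2\pi\|/\pi=O(m^2)$.

These estimates depend on $\epsilon$ only through $\epsilon(2K+2)\le1$. So there is an absolute constant $C_1$ with

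$$\|\nabla\log\pi\|\le C_1m,\qquad \|\nabla^2\log\pi\|\le(C_1m)^2,\qquad \|\nabla^2J\|\le(C_1m)^2.$$

Now parameterize by $(s,y^0,y^1,y^2)=G\theta/(C_1m)$. The score is bounded by $G$ and is $G^2$-Lipschitz, and $J$ is $G^2$-smooth.

If $\|\nabla_\theta J\|\le\delta$, then $\|\nabla U\|\le192C_1m\alpha<\epsilon/(24m)$. If $J\ge J(\theta_1)-1/400$, then $U\ge1/2$. By Lemma 9, a successful output identifies $\sigma_K$.

### C.3 Information from long checks

Draw the keys independently and uniformly. A call is a *hit* at stage $i$ if it names a program of that stage with guess $v=\sigma_i$. Append one free guess $\operatorname{sgn}y^K$ at stage $K$, read from the output. There are at most $\bar N+1$ guesses, and stage $K$ is hit with probability at least $2/3$.

**Stages cannot be skipped.** Fix $1\le i<K$. Consider a modified run in which all programs of stages $i$ and $i+1$ pass with probability $1/2$. This run is independent of $\sigma_{i+1}$, which appears in no other stage. It can be coupled to agree with the true run until the first hit at either stage. Therefore

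$$\Pr(\text{stage }i+1\text{ is hit with no earlier hit at stage }i)\le(\bar N+1)2^{-m}.$$

The sum over $i$ is less than $1/6$. With probability at least $1/2$, every stage $1,\dots,K$ is hit.

**The transcript reveals the keys.** Extend the transcript by the learner's random seed. For each guess, list in order whether it is the first hit at a stage in $\{1,\dots,K\}$, whether the trace is late, and the reward if observed. When all stages are hit, this extended transcript determines every key. By Fano's inequality, its mutual information $I$ with the keys satisfies

$$I\ge\tfrac12Km\log2-\log2.$$

**Short checks reveal little.** Apply the chain rule to the three kinds of entry.

- The vector of first-hit indicators has at most $K$ ones, so it takes at most $(\bar N+2)^K$ values. These entries contribute at most $K\log(\bar N+2)$ in total.
- A lateness indicator is conditionally independent of the keys and contributes nothing.
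- The preceding entries determine whether a call is a hit. Its reward then depends on the keys only if the call is a late hit that reaches $t$. In that case, its relative entropy from a fair coin is at most $\epsilon^2/S(t)^2$.

It follows that

$$I\le K\log(\bar N+2)+\frac{\epsilon^2}{S(t)^2}\,\mathbb EN(t).$$

Both $K\log(\bar N+2)$ and $\log2$ are at most $\frac18Km\log2$. Hence

$$\mathbb EN(t)\ge\frac{Km\log2}{4}\cdot\frac{S(t)^2}{\epsilon^2}\ge\frac{\log2}{32}\cdot\frac{\Delta\,m\,S(t)^2}{\epsilon^3}.$$

Some choice of keys attains at least this average. Substituting $\epsilon=5000C_1m^2\alpha$ proves Theorem 2. ∎

## D TOTAL WORK

### D.1 Proof of Theorem 3

For the upper bound, insert Theorem 1 into (1) and use $\lambda\le\Lambda$. Stop the learner before it would exceed five times this bound on its expected work, interrupting a call if necessary. By Markov's inequality, it still succeeds with probability at least $0.7$.

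For the lower bound, let $Q$ be a sufficient cap. We may assume $Q\le\Gamma(\alpha)/\alpha^3$, since otherwise the claim is immediate. The learner then makes at most $\bar N=\lceil\Gamma(\alpha)/(c_0\alpha^3)\rceil$ calls, and $\log\bar N\le4\Lambda$. Put $u=C\Lambda^2\alpha\le1$ and

$$M=\sup\{(c_0+t)S(t)^2:S(t)\ge u\}\ge c_0.$$

Every call reaching $t$ costs at least $c_0+t$. Applying Theorem 2 at each such $t$ gives $Q\ge\Delta M/(C\Lambda^5\alpha^3)$.

On the set where $S(t)\ge u$ and $2^{-j-1}<S(t)\le2^{-j}$, we have $t\le4^{j+1}M$. This set contributes at most $4M$ to $\Gamma(u)$. There are $O(\Lambda)$ nonempty sets of this form, so $\Gamma(u)=O(\Lambda M)$. This proves the lower bound.

The hard objectives are $G^2$-smooth, which gives the last assertion. ∎

### D.2 Proof of Corollary 5

Here $\Lambda=\Theta(\log(1/\delta))$. For $u$ within a polylogarithmic factor of $\delta$, integration gives $\Gamma(u)=\widetilde\Theta(\max\{1,\delta^{2-1/\nu}\})$. Theorem 3 yields the first rate.

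For the single-timeout upper bound, use cutoff $t_L$ and label $W=R\,\mathbf 1\{\tau\le t_L\}$ at every level. These records satisfy (3), so Appendix B.2 applies. It makes $\widetilde O(\delta^{-3})$ calls, each with expected charge at most

$$1+\int_0^{t_L}S(t)\,dt=\widetilde O(\max\{1,\delta^{1-1/\nu}\}).$$

Markov's inequality again gives a hard cap.

For the lower bound, we may assume that the cap is at most $\bar N=\lceil\delta^{-3-1/\nu}\rceil$. Take the policy of Theorem 2, and let $t^*$ solve $S(t^*)=C\delta\log^2\bar N$. That theorem forces some calls to reach $t^*$, so the learner's cutoff is at least $t^*$.

Keep the same policy and take the family for $t=0$. Replace every runtime by an independent copy of $\bar\tau$. These laws are admissible and have the same objectives. A learner facing the original family could simulate the new runtimes itself, so Theorem 2 still requires $\widetilde\Omega(\delta^{-3})$ calls in expectation. Each call now has conditional expected charge at least

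$$1+\int_0^{t^*}S(t)\,dt=\widetilde\Omega(\max\{1,\delta^{1-1/\nu}\}).$$

The cap is at least the expected work, which proves the second rate. ∎
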